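# VERTICES GENERATED BY OUTER APPROXIMATION: THE LEADING EXPONENT FOR CUTS OF POLYNOMIAL HEIGHT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider the reverse convex program

$$\text{(P)}\qquad \text{Minimize } \langle c,x\rangle \quad\text{subject to}\quad x\in D,\quad g(x)\le 0,$$

where $D\subset R^n$ is a convex body and $g$ is concave. Nghia and Hieu [12] reduce (P) to the minimization of concave functions, for which they use the following *Procedure* $\varphi$. Start from a polytope $S_1\supset D$. At step $k$, take a vertex $v^k$ of $S_k$ minimizing $g$, and the point $z^k\in D$ nearest to it. Stop if $\min_{i\le k}g(z^i)-g(v^k)\le\varepsilon$. Otherwise add the cut $\langle v^k-z^k,x-z^k\rangle\le0$ and compute the vertices of the resulting polytope $S_{k+1}$.

Like other outer approximation methods [8], [13], this one has to generate and store all these vertices. In [12] finiteness is proved by a volume argument, and the number of vertices is recorded for eight test problems. We ask how large this number can be when $n$ is fixed and $\varepsilon\to0$.

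Call a sequence of inequalities $\langle a_j,x\rangle\le b_j$, with $a_j\neq0$, *$\varepsilon$-deep* if there are points $v^j$, its *witnesses*, such that

$$\langle a_j,v^j\rangle-b_j\ge\varepsilon\|a_j\|,\qquad \langle a_i,v^j\rangle\le b_i\quad(i<j).\tag{1}$$

If $g$ is $L$-Lipschitz, the cuts of Procedure $\varphi$ are $\varepsilon/L$-deep. An inequality has *height* at most $H$ if some positive multiple of it has integer coefficients and right-hand side, all of absolute value at most $H$.

A convex body can be approximated within $\varepsilon$ using $O(\varepsilon^{-(n-1)/2})$ halfspaces [5], and adaptive methods attain this order (see [2], [9]). The Upper Bound Theorem [11] then allows about $\varepsilon^{-n^2/4}$ vertices. On the other hand, specially constructed approximations have only $O(\varepsilon^{-(n-1)/2})$ faces in all [3]. The hard examples for vertex enumeration in [4] are measured by input and output size, not by the tolerance. We show that for cuts of polynomial height the worst case lies at half the exponent given by the Upper Bound Theorem.

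**THEOREM 1.** *Let $0<\varepsilon\le1$. Let $S$ be a polytope in the unit ball of $R^n$, defined by $m$ arbitrary inequalities and an $\varepsilon$-deep sequence with witnesses in that ball. If all the inequalities have height at most $H$, then for every $\gamma>0$ the number of faces of $S$ is at most*

$$C(n,\gamma)\,(m+1)^n\,H^{\gamma}\,\varepsilon^{-(n+1)(n+8)/8}.$$

**THEOREM 2.** *For each $n\ge9$ there are a rational polytope $S_1\subset R^n$ and a concave Lipschitz function $g$ with the following property. Fix any deterministic rule for breaking ties that depends only on the steps made so far. For every small $\varepsilon>0$ there is a polytope $D\subset S_1$, containing a ball independent of $\varepsilon$, on which Procedure $\varphi$ generates a polytope with*

$$\Omega\big(\varepsilon^{-(n-4)(n-6)/8}\big)$$

*vertices. The cuts defining this polytope are $\varepsilon$-deep and have height $O(\varepsilon^{-2n^2})$.*

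Thus, for a fixed initial polytope and $\varepsilon$-deep cuts of height polynomial in $1/\varepsilon$, the worst-case exponent is

$$n^2/8+O(n).$$

Polynomial height is what one gets by storing each cut with $O(\log(1/\varepsilon))$ digits. We do not know whether the factor $H^\gamma$ can be removed.

The upper bound combines random sampling, used as in shallow cuttings [7], [10], with coverings in a logarithmic metric of the kind studied in [3] and [14]. The main additional step is Lemma 2, which shows that when there are many deep cuts, most of their facets are nearly of low dimension. The example uses the deformed product idea of Amenta and Ziegler [1].

Section 2 derives Theorem 1 from a splitting theorem, which is proved in Section 3. Section 4 proves Theorem 2. Section 5 returns to problem (P), and Section 6 treats Delaunay subdivisions. Section 7 compares the bounds.

## 2. GENERAL SCHEME OF THE COUNT

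In this section and the next, $S$ is as in Theorem 1, a *cut* is a member of the deep sequence, and $\|a_j\|=1$. The letter $C$ denotes constants depending only on $n$.

For a finite set $W\subset S$, let $J(W)$ be the set of cuts that are tight at some but not all points of $W$. Put $N(W)=|J(W)|$. Clearly $W'\subset W$ implies $J(W')\subset J(W)$. We write $\dim W$ and $\operatorname{vol}_dW$ for the dimension and $d$-dimensional volume of $\operatorname{conv}W$.

**THEOREM 3.** *For each $p\ge1$ there are $A\ge K\ge2$, depending only on $n$ and $p$, with the following property. Let $0\le k\le n$ be an integer, let $d=\dim W$, and suppose $N(W)\ge A\varepsilon^{-(n-k)/2}$. Then $W$ is the union of*

(i) *at most $\frac12K^{k/2+2}$ sets $W'$ with $N(W')\le N(W)/K$, and*

(ii) *at most $\frac12K^2$ sets $W'$ with $\operatorname{vol}_dW'\le K^{-p}\operatorname{vol}_dW$.*

To pass from this to Theorem 1 we need a variant of the volume argument in [12]. As in [5], it uses parallel bodies.

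**LEMMA 1.** *Let $0<\varepsilon\le1$. Let $w_1,\dots,w_N$ and $a_1,\dots,a_N$ lie in the unit ball $B$ of $R^d$, with $\langle a_i,w_i-w_j\rangle\ge\varepsilon$ for $i<j$. Then $N\le C_d\,\varepsilon^{-(d+1)/2}$.*

*Proof.* If $d=0$ then $N\le1$. Otherwise we may take the $a_i$ to be unit vectors. The cap $\{x\in w_i+B:\langle a_i,x-w_i\rangle>1-\varepsilon\}$ misses $w_j+B$ for every $j>i$. These caps are therefore disjoint. They lie in $2B$, and each has volume at least a constant times $\varepsilon^{(d+1)/2}$. □

*Proof of Theorem 1.* In each $e$-dimensional face of $S$ take the barycentre of $e+1$ affinely independent vertices. This point is in the relative interior of the face. Let $W_0$ be the set of these points.

By Cramer's rule, the coordinates of each point have a common denominator at most $H_1=(n+1)(n!H^n)^{n+1}$. Hence, for nonempty $W\subset W_0$ and $d=\dim W$,

$$\nu\le\operatorname{vol}_dW\le1/\nu,\qquad\text{where } \nu=(2^nn!H_1^{n+1})^{-1}.$$

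Here $\operatorname{vol}_0=1$. Put $\Theta=K^p\nu^{-2}$ and $s(W)=\Theta^d\operatorname{vol}_dW$, so that $1\le s(W)\le\Theta^{n+1}$. Passing to a subset of smaller dimension divides $s$ by at least $K^p$. Thus $s$ is monotone, and $s(W')\le K^{-p}s(W)$ for the nonempty sets in (ii).

Put $N_i=A\varepsilon^{-(n-i)/2}$ and $\Psi(0)=1$. For $N\ge1$ define

$$\Psi(N)=N^2\prod_{i=0}^{n-1}\min\{N,N_i\}^{1/2}.$$

Let $t(W)$ be the number of different sets of tight cuts that occur at points of $W$. We prove by induction on $|W|$ that

$$t(W)\le2^A\,\Psi(N(W))\,s(W)^{2/p}.\tag{2}$$

If $N=N(W)<A$, this follows from $t(W)\le2^N$. Otherwise let $k$ be the least index with $N\ge N_k$. Since $N<N_i$ for $i<k$,

$$\Psi(N/K)\le K^{-k/2-2}\Psi(N).$$

All the sets given by Theorem 3 are proper subsets of $W$. By induction, those of type (i) together contribute at most half the right side of (2), and so do those of type (ii). This proves (2).

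Lemma 1 applied to the witnesses gives $N(W_0)\le C\varepsilon^{-(n+1)/2}$. Consequently

$$\Psi(N(W_0))\le CA^{n/2}\varepsilon^{-(n+1)-n(n+1)/8}=CA^{n/2}\varepsilon^{-(n+1)(n+8)/8}.$$

Also $s(W_0)^{2/p}\le CK^{2n+2}H^{C/p}$, and we choose $p\ge C/\gamma$.

Finally, those of the $m$ other inequalities that are tight at a point are determined by at most $n$ of them. This leaves at most $(m+1)^n$ possibilities. A face is determined by its tight inequalities, so $|W_0|\le(m+1)^nt(W_0)$. □

## 3. A PROCEDURE FOR SPLITTING A SET OF POINTS

Let $W$ and $k$ be as in Theorem 3, and write $N=N(W)$. Only cuts in $J(W)$ are considered. The constants $K$ and $A$ will be fixed at the end. Set

$$\rho=K^{-p-1},\qquad\beta=\rho/2,\qquad h=\frac{N}{(n+3)K}.$$

*Step 1: Levels.* By John's theorem there is an ellipsoid $E$ in the affine hull of $W$ such that, with its centre as origin,

$$E/n\subset\operatorname{conv}W\subset E.$$

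Take orthonormal coordinates along its semiaxes $R_1\ge\dots\ge R_d>0$, and put $R_t=0$ for $t>d$. In these coordinates the witnesses have norm at most $2$. Also $R_1\le n$.

Define

$$\omega_j=\Big(\sum_ta_{jt}^2R_t^2\Big)^{1/2}>0,\qquad\sigma_j(x)=\frac{b_j-\langle a_j,x\rangle}{2\omega_j}.$$

Since cut $j$ is tight somewhere in $W$, we have $0\le\sigma_j\le1$ on $W$.

The *level* of cut $j$ is the least $l\ge1$ with $R_{l+1}\le\beta\omega_j$. It satisfies $l\le d$ and

$$\omega_j\le R_l/\beta.\tag{3}$$

Let $\pi_l(x)=(x_1/R_1,\dots,x_l/R_l)$. This maps $W$ into the unit ball of $R^l$. If cut $i$ has level at most $l$, discard from $\sigma_i$ the terms in $x_{l+1},\dots,x_n$. We obtain an affine function $\tilde\sigma_i$ on $R^l$ with

$$\|\nabla\tilde\sigma_i\|\le\tfrac12,\qquad|\sigma_i(w)-\tilde\sigma_i(\pi_lw)|\le\beta/2\quad(w\in W).\tag{4}$$

Let $F_j$ be the convex hull of the points of $W$ at which cut $j$ is tight. A cut $j$ of level $l$ is *narrow* if $\pi_l(F_j)$ lies within distance $\beta$ of an affine subspace of dimension at most $k$. Otherwise it is *broad*.

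**LEMMA 2.** *There are at most $A_0\varepsilon^{-(n-k)/2}$ broad cuts, where $A_0\ge1$ depends only on $n$ and $\beta$.*

*Proof.* Let $j$ be broad and of level $l$. Choose $k+2$ points of $\pi_l(F_j)$, each farther than $\beta$ from the affine hull of its predecessors. They span a simplex of volume at least $\beta^{k+1}/(k+1)!$. By the Cauchy–Binet formula, its projection onto some set $I$ of $k+1$ coordinates has volume at least $\beta^{k+1}/C$.

Write $\pi_I$ for these coordinates of $\pi_l$. The volume of a convex subset of the unit ball is at most $C$ times its inradius. So $\pi_I(F_j)$ contains a ball of radius $2r$, where $0<r=r(n,\beta)\le1$. It therefore contains a ball of radius $r$ whose centre $y$ belongs to a fixed finite $r$-net. The number of triples $(l,I,y)$ is bounded in terms of $n$ and $\beta$, and it suffices to count the cuts with one given triple.

Put $\tau=rR_l/(4n)\le1/4$. The vector $\frac{\tau}{1-\tau}\pi_Iv^j$ has norm at most $r$, so there is $x^j\in F_j$ with

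$$\pi_Ix^j=y-\frac{\tau}{1-\tau}\pi_Iv^j.$$

The points $w^j=(1-\tau)x^j+\tau v^j$ then all have the same coordinates in $I$. The point $x^j$ satisfies every cut, and satisfies cut $j$ with equality. Hence (1) gives

$$\langle a_i,w^i-w^j\rangle\ge\tau\varepsilon\qquad(i<j).$$

Divide coordinate $t$ of each $w^j$ by $2\max\{R_t,R_l\}$. Multiply coordinate $t$ of each $a_j$ by $\beta\max\{R_t,R_l\}/(2R_l)$. The new points have norm at most $(1+2\tau/R_l)/2\le1$. By (3), the new normals have norm at most $\beta(\omega_j+R_l)/(2R_l)\le1$. The scalar products above are now at least

$$\frac{\beta\tau\varepsilon}{4R_l}=\frac{\beta r\varepsilon}{16n}.$$

The coordinates in $I$ contribute nothing to them. Delete these coordinates and apply Lemma 1 in dimension $n-k-1$. □

*Step 2: Sampling.* We use the net theorem [7] in the following form. For $0<\eta\le1/2$, any finite family of halfspaces in $R^n$ has a subfamily of size at most $C\eta^{-1}\log(1/\eta)$ whose union contains every point lying in at least a fraction $\eta$ of the family.

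Apply it to the halfspaces $\{\sigma_j\le0\}$, separately for each level, with $\eta=2^{-n}h/N$. Let $\Sigma$ be the set of all selected cuts, and $\Sigma_l$ the set of those of level at most $l$. Then $|\Sigma|\le CK\log K$, and

$$\sigma_i(x)>0\ \text{ for all } i\in\Sigma_l\quad\Longrightarrow\quad\#\{j\text{ of level }l:\sigma_j(x)\le0\}\le2^{-n}h.\tag{5}$$

For $i\in\Sigma$ set $W_i=\{w\in W:\sigma_i(w)<\rho\}$. Let $W^*$ be the rest of $W$.

*Step 3: Cells.* On $W^*$ define pseudometrics $\delta_1\le\dots\le\delta_d$ by

$$\delta_l(w,w')=\max_{i\in\Sigma_l}|\ln\sigma_i(w)-\ln\sigma_i(w')|,$$

an empty maximum being zero. For each $l$ choose a maximal set of *$l$-centres* at mutual $\delta_l$-distance at least $1/(10n)$. Assign every point to an $l$-centre at distance less than $1/(10n)$.

A *cell of level $l$* is a class of points having the same $t$-centre for each $t\le l$. The cells are nested and so form a forest. The *weight* of a cell of level $l$ is the number of narrow cuts of level $l$ that are tight somewhere in it.

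**LEMMA 3.** *Every cell has weight at most $h$.*

*Proof.* Let $Y$ be a cell of level $l$ and dimension $e$. Take $y_0,\dots,y_e\in Y$ spanning a simplex of largest volume. Then $Y$ lies in the parallelepiped

$$\Big\{y_0+\sum_{q=1}^et_q(y_q-y_0):|t_q|\le1\Big\}.$$

Since $\delta_l(y_q,y_0)<1/(5n)$, we have $|\sigma_i(y_q)-\sigma_i(y_0)|\le\sigma_i(y_0)/(4n)$ for $i\in\Sigma_l$. So these $\sigma_i$ are positive on the parallelepiped. A cut $j$ that is tight in $Y$ has $\sigma_j\le0$ at one of its at most $2^n$ vertices. Now apply (5). □

**LEMMA 4.** *A narrow cut of level $l$ is tight in at most $C(K\log K)^{k/2}\log^{k+1}(1/\rho)$ cells of level $l$.*

*Proof.* Let $L\subset R^l$ be the affine subspace in the definition of narrowness. For each $w\in W^*$ at which the cut is tight, let $y(w)$ be the point of $L$ nearest to $\pi_lw$. By (4),

$$\rho/2\le\tfrac12\sigma_i(w)\le\tilde\sigma_i(y(w))\le\tfrac32\sigma_i(w)\qquad(i\in\Sigma_l).\tag{6}$$

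We may assume that such points $w$ exist. All the $y(w)$ lie in

$$Z=\{y\in L:\ |y_t|\le2\ \ (t\le l),\quad\tilde\sigma_i(y)\ge\rho/4\ \ (i\in\Sigma_l)\},$$

and satisfy these inequalities strictly. Perturb the right-hand sides slightly to make $Z$ a simple polytope in $L$. We have $0\le\tilde\sigma_i\le C$ on $Z$.

The Upper Bound Theorem [11] gives $O(f^{\lfloor e/2\rfloor})$ vertices for an $e$-polytope with $f$ facets. As $Z$ is simple, its barycentric subdivision has at most $C(K\log K)^{k/2}$ simplices.

Classify $w$ by a simplex containing $y(w)$ and by the integers $\lfloor\log_2(t_q+\rho)\rfloor$, where the $t_q$ are the barycentric coordinates of $y(w)$. There are at most $C(K\log K)^{k/2}\log^{k+1}(1/\rho)$ classes. For $w,w'$ in one class we have $t'_q\le2t_q+\rho$, whence

$$\tilde\sigma_i(y(w'))\le2\tilde\sigma_i(y(w))+C\rho\le C\tilde\sigma_i(y(w)).$$

By (6), each class has $\delta_l$-diameter at most $C$.

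It remains to check that a class meets at most $C$ cells of level $l$. Fix a point $w_0$ of the class, and $t\le l$. The $t$-centres assigned to points of the class are within $\delta_t$-distance $C$ of $w_0$. The affine map $w\mapsto(\sigma_i(w)/\sigma_i(w_0))_{i\in\Sigma_t}$ sends them to points of maximum norm at most $C$, at mutual distance at least $1/C$. These points lie in an affine space of dimension at most $n$, so comparison of volumes bounds their number by $C$. Taking all $t\le l$ completes the proof. □

*Step 4: Grouping.* List the cells in depth-first order, each immediately followed by its descendants. By Lemma 3, the list can be cut into consecutive blocks of weight less than $2h$, all but the last having weight at least $h$. For each block take the union of its cells of level $d$.

*Proof of Theorem 3.* Put $A=(n+3)KA_0$. By Lemma 2 there are at most $h$ broad cuts.

The sets of Step 4 cover $W^*$. A narrow cut that is tight in one of them is counted in the weight of a cell of its block, or of an ancestor of such a cell. An ancestor outside the block must be an ancestor of its first cell, so there are at most $n$ of these. Each set $W'$ of Step 4 therefore has

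$$N(W')\le2h+nh+h=N/K.$$

Lemma 4 bounds the total weight of the cells. It follows that the number of blocks is at most

$$1+CK(K\log K)^{k/2}\big((p+1)\log K\big)^{k+1}.$$

This is at most $\frac12K^{k/2+2}$ if $K$ is large in terms of $n$ and $p$. We have obtained the sets (i).

For (ii) take the sets $W_i$ of Step 2. When $E$ is mapped to the unit ball, each lies in a slab of width $2\rho$. Since $\operatorname{conv}W\supset E/n$, we get $\operatorname{vol}_dW_i\le C\rho\operatorname{vol}_dW$. For large $K$ we have $C\rho\le K^{-p}$ and $|\Sigma|\le\frac12K^2$. □

## 4. A WORST-CASE EXAMPLE FOR PROCEDURE φ

We construct $D$ together with a run of the procedure. Implied constants depend only on $n$, and $\varepsilon$ is sufficiently small.

*Initialization.* Write $n=3+b+2s$ with $b\in\{2,3\}$ and $s\ge2$. The variables are $\lambda=(\lambda_0,\lambda')\in R\times R^2$ and

$$y=(y_1,\dots,y_b,\xi_1,\eta_1,\dots,\xi_s,\eta_s).$$

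Let $y^{(j)}$ consist of the $d_j=b+2j-2$ coordinates of $y$ preceding $\xi_j$.

Choose distinct rational unit vectors $e_1,\dots,e_s$ in the positive quadrant of $R^2$. Put

$$\chi=\min_{i\ne j}(1-\langle e_i,e_j\rangle)\in(0,1],\qquad\kappa=\frac{\chi}{10n},\qquad p_j=(1,e_j),\qquad p_*=(2,0,0),$$

$$\Lambda=\operatorname{conv}\{0,p_*,p_1,\dots,p_s\},\qquad S_1=\Lambda\times[0,1]^{n-3}.$$

On $S_1$ we have $\kappa\|y\|\le\chi/10$. The functions

$$\ell_j(\lambda)=\lambda_0-\langle e_j,\lambda'\rangle,\qquad\psi_j(\lambda)=1-\langle e_j,\lambda'\rangle$$

are nonnegative on $\Lambda$ and vanish at $p_j$. Moreover $\psi_j\ge\chi$ at every other vertex of $\Lambda$, and $\ell_i(p_j)\ge\chi$ for $i\ne j$. Define the concave function

$$g=\min_jg_j,\qquad g_j=\xi_j+\eta_j+\ell_j+\psi_j-\kappa\|y^{(j)}\|.$$

Let $M=\lceil\varepsilon^{-n}\rceil$ and $r_j=M^{4(j-s)}$. The cuts will fall into $s$ classes. Cut number $i$ of class $j$, where $1\le i\le M$, has the form

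$$f_{ji}:=\kappa\langle u_{ji},y^{(j)}\rangle+q_{ji}(\xi_j)-\eta_j-\ell_j(\lambda)\le0,\tag{7}$$

$$q_{ji}(\xi)=\frac1M\Big(r_j+\frac{2i}M(r_j-\xi)-\frac{i^2}{M^2}r_j\Big).$$

Here $u_{ji}\ge0$ and $\|u_{ji}\|\le1$. Note that $|q_{ji}|\le2/M$ on $[0,1]$.

Say that a point of $S_1$ has *type $j$* if its $\lambda$ is a convex combination of the vertices of $\Lambda$ giving weight at least $1/2$ to $p_j$. At such a point $\ell_i\ge\chi/2$ for $i\ne j$. So $g_i>0$ for $i\ne j$, and the cuts of all other classes are satisfied.

*Iteration $k$.* Let $v=v^k$ be the chosen minimizer of $g$ on $S_k$. If $g(v)>-3\varepsilon$, end the construction and put $D=S_k$. Otherwise choose $j$ with $g_j(v)\le-3\varepsilon$. At $v$ we then have

$$\xi_j+\eta_j+\ell_j+\psi_j+3\varepsilon\le\kappa\|y^{(j)}\|\le\chi/10.\tag{8}$$

Let $i$ be the first unused number in class $j$. Set $\bar u_{ji}=y^{(j)}/\|y^{(j)}\|$, and round its coordinates down to multiples of $1/M$ to obtain $u_{ji}$. Form $S_{k+1}$ by adding (7). By (8),

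$$2\varepsilon\le f_{ji}(v)\le2\kappa\|y^{(j)}\|.\tag{9}$$

Since $1\le\|\nabla f_{ji}\|\le2$, these cuts are $\varepsilon$-deep.

**LEMMA 5.** *The construction ends with $N_j<M$ cuts in class $j$, where $N_j=\Omega(\varepsilon^{-(d_j-1)/2})$. Moreover,*

$$1-\langle\bar u_{ji},\bar u_{ji'}\rangle\ge2\varepsilon\qquad(i\ne i').\tag{10}$$

*Proof.* The point $v$ that gives cut $i$ satisfies every cut $i'<i$ of its class. Together with (8), this gives $\kappa\langle\bar u_{ji'},y^{(j)}\rangle\le\kappa\|y^{(j)}\|-2\varepsilon$, and (10) follows. Each class thus receives $O(\varepsilon^{-n/2})$ cuts, fewer than $M$. So the construction ends, with $g>-3\varepsilon$ on $D$.

Let $u\ge0$ be any unit vector in $R^{d_j}$. Take $\lambda=p_j$, $y^{(j)}=u$, $\eta_j=\kappa-3\varepsilon$, and all other coordinates zero. This point of $S_1$ has $g_j=-3\varepsilon$, so it is not in $D$. Being of type $j$, it violates some cut $i$ of class $j$. Hence $\langle\bar u_{ji},u\rangle\ge1-4\varepsilon/\kappa$. The $\bar u_{ji}$ thus form an $O(\sqrt\varepsilon)$-net of the nonnegative part of the unit sphere, which gives the lower bound. □

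**LEMMA 6.** *Applied to $D$, Procedure $\varphi$ begins with exactly the cuts constructed above. It does not stop before making all of them.*

*Proof.* Suppose the run agrees with the construction up to the choice of $v=v^k$. Let $f=f_{ji}$ be the cut constructed at $v$, and put

$$z=v-t\nabla f,\qquad t=f(v)/\|\nabla f\|^2.$$

We show that $z\in D$. By (8) and (9), $0<t\le1/5$. By (8), the weight of $p_j$ at $v$ is at least $9/10$. In passing from $v$ to $z$:

- $\lambda$ changes by $t(p_*-p_j)$, so it stays in $\Lambda$, with weight at least $7/10$ on $p_j$;
- $\xi_j$ and $\eta_j$, which were at most $1/10$, increase by at most $1/5$;
- $y^{(j)}$ decreases by $t\kappa u_{ji}$, and stays nonnegative because $u_{ji}\le\bar u_{ji}$ and $t\kappa\le\|y^{(j)}\|/2$.

So $z$ lies in $S_1$ and has type $j$. Its first $d_j$ coordinates in $y$ form the vector

$$z^{(j)}=\mu\bar u_{ji}+O(1/M),\qquad\mu=\|y^{(j)}\|-t\kappa\ge\varepsilon/\kappa.$$

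Let $i'$ be any other cut of class $j$, earlier or later. Since $f(z)=0$, (10) yields

$$f_{ji'}(z)=\kappa\mu\big(\langle\bar u_{ji'},\bar u_{ji}\rangle-1\big)+O(1/M)\le-2\varepsilon^2+O(\varepsilon^n)<0.$$

Thus $z\in D$. As $z$ is the point nearest to $v$ in the halfspace $\{f\le0\}\supset D$, we have $z^k=z$. The cut of the procedure is therefore $f\le0$.

Finally, $f(z)=0$ gives

$$g_j(z)\ge\kappa\langle u_{ji},z^{(j)}\rangle-\kappa\|z^{(j)}\|-2/M\ge-\varepsilon.$$

All projections so far thus have $g\ge-\varepsilon$, while $g(v)\le-3\varepsilon$. The stopping test fails. □

**LEMMA 7.** *$D$ has at least $\prod_j(N_j-1)$ vertices.*

*Proof.* For each $j$ choose $1\le i_j<N_j$. Set $\lambda=0$ and $y_1=\dots=y_b=0$. We determine $\xi_j,\eta_j\in(0,r_j)$ successively, so that the tight cuts in class $j$ are exactly $i_j$ and $i_j+1$.

Write $\xi_j=r_j(1-\tau)$ and $\eta_j=r_j\sigma/M$. Then (7) becomes

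$$\sigma\ge1+\tau^2-(\tau-i/M)^2+\zeta_i,\qquad\zeta_i=\kappa M\langle u_{ji},y^{(j)}\rangle/r_j.$$

For $j=1$ all $\zeta_i$ vanish. For $j>1$ the coordinates already chosen are at most $r_{j-1}$, so $0\le\zeta_i\le M^{-3}$.

The right sides for $i_j$ and $i_j+1$ agree at a unique $\tau$, which is within $M^{-2}$ of $(i_j+\frac12)/M$. There $|\tau-i/M|$ is at most $0.6/M$ for these two indices, and at least $1.4/M$ for all others. So every other right side is smaller. Taking $\sigma$ to be the common value gives $0<\tau<1$ and $0<\sigma<3$, as required.

The resulting point lies in $D$. It is the only point satisfying its tight constraints with equality, because $0$ is a vertex of $\Lambda$. Hence it is a vertex of $D$, and different choices give different vertices. □

*Proof of Theorem 2.* By Lemma 6 the procedure generates $D$ itself. By Lemmas 5 and 7, $D$ has $\Omega(\varepsilon^{-e})$ vertices, where

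$$e=\sum_{j=1}^s\frac{d_j-1}2=\frac{s(s+b-2)}2\ge\frac{(n-4)(n-6)}8.$$

The polytope $D$ contains all points of $S_1$ with $\eta_1,\dots,\eta_s\ge1/2$. The cuts (7) have height $O(M^{4s-1})=O(\varepsilon^{-2n^2})$. □

## 5. CASE OF THE REVERSE CONVEX PROGRAM

The Main Algorithm of [12] seeks $x\in D$ with $g(x)\le\theta$ and cost at most $\varepsilon$ above the optimum of (P). It keeps two bounds on the cost. Initially these are its minimum on $D$ and its maximum on the starting polytope.

While the gap between the bounds exceeds $\varepsilon$, the algorithm finds a minimizer $x^k$ of $g$ on $S_k\cap\{\langle c,x\rangle\le\alpha_k\}$, where $\alpha_k$ is their midpoint. If $g(x^k)\le0$ and $x^k\notin D$, it cuts at the projection $z^k$ of $x^k$ onto $D$. It uses $z^k$ to update the upper bound when $g(z^k)\le\theta$. (We read this test with $\theta$, as does the proof of Theorem 4 in [12].)

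**THEOREM 4.** (a) *Suppose the starting polytope lies in the unit ball and has $m$ inequalities, $g$ is $L$-Lipschitz on it, and $c\ne0$. Put $\delta=\min\{1,\theta/L,\varepsilon/(4\|c\|)\}$. If all inequalities in the run have height at most $H$, then for every $\gamma>0$ each $S_k$ has at most*

$$C(n,\gamma)\,(m+\log(2/\delta))^n\,H^\gamma\,\delta^{-(n+1)(n+8)/8}$$

*faces.*

(b) *Let $n\ge10$ and $0<\varepsilon<1$, and fix a tie-breaking rule as in Theorem 2. For small $\theta$ there are feasible problems, with diameter and Lipschitz constant bounded in terms of $n$, on which some $S_k$ has $\Omega(\theta^{-(n-5)(n-7)/8})$ vertices.*

*Proof.* (a) Suppose a cut has $\|x^k-z^k\|<\delta$. Then $g(z^k)\le\theta$ and $\langle c,z^k\rangle\le\alpha_k+\varepsilon/4$, so the gap is multiplied by at most $3/4$. The gap starts at no more than $2\|c\|$ and never increases. Hence there are $O(\log(2/\delta))$ such cuts. The other cuts are $\delta$-deep, and Theorem 1 applies.

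(b) Take $S_1$, $D$, $g$ from Section 4 in dimension $n-1$, with $\theta$ in place of $\varepsilon$. Starting from $S_1\times[0,1]$, minimize $t$ over $(x,t)\in D\times[0,1]$ subject to

$$G(x,t)=g(x)+3\theta+\min\{t,\ \tfrac12-B(t-\tfrac12)\}\le0.$$

For a large constant $B$ the points with $t=1$ are feasible. The first midpoint is $1/2$, and $G=g+3\theta+t$ for $t\le1/2$.

While the construction of Section 4 continues, each minimizer has $t=0$ and $G\le0$. By the proof of Lemma 6, its projection has $G\ge2\theta$. The bounds therefore stay unchanged, and the algorithm repeats all the cuts (7). □

## 6. CASE OF DELAUNAY SUBDIVISIONS

Erickson [6] proved that points in the unit ball of $R^3$ at mutual distance at least $1/\Delta$ have a Delaunay triangulation of size $O(\Delta^3)$. Our results show that the analogous bound $O(\Delta^d)$ fails in $R^d$ for $d\ge13$. For coordinates with polynomially bounded denominators, the worst-case exponent is $d^2/4+O(d)$.

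**THEOREM 5.** *Let $\Pi$ be a set in the unit ball of $R^d$ with mutual distances at least $1/\Delta$, where $\Delta\ge1$. Suppose the coordinates of each point are rational with a common denominator at most $H$. For every $\gamma>0$, the Delaunay subdivision of $\Pi$ has at most $C(d,\gamma)H^\gamma\Delta^{(d+3)(d+10)/4}$ faces.*

*For fixed $d\ge9$ and large $\Delta$ there are such sets, with $H$ polynomial in $\Delta$, having $\Omega(\Delta^{(d-4)(d-6)/4})$ faces.*

*Proof.* Put $n=d+2$. Intersect the cube $[-1/n,1/n]^n$ with the halfspaces

$$2\langle p,x\rangle-\|p\|^2s-t\le0\qquad(p\in\Pi).$$

They have height at most $2H^2$. They are $\Delta^{-2}/5$-deep, with witnesses $(x,s,t)=\frac12(p,1,\|p\|^2-\Delta^{-2})$.

A Delaunay face is the convex hull of the points of $\Pi$ nearest to some $x$. These points index exactly the inequalities tight at a small positive multiple of $\big(x,1,\max_p(2\langle p,x\rangle-\|p\|^2)\big)$. Theorem 1 now gives the upper bound.

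For the lower bound use Section 4 with $n=d$. Fix a rational point $x_0$ interior to the ball contained in every $D$, and consider the points

$$P_{ji}=\nabla f_{ji}/|f_{ji}(x_0)|.$$

Their norms lie between two positive constants. Their directions differ by $\Omega(\sqrt\varepsilon)$. Within a class this follows from (10), and between classes $j<l$ it follows from the coordinate $\eta_l$.

For $x\in D$ we have $\langle P_{ji},x-x_0\rangle\le1$, with equality exactly when $f_{ji}(x)=0$. So the vertices in Lemma 7 expose different faces of $\operatorname{conv}\{P_{ji}\}$. Each face of this hull contains a Delaunay face of its own dimension, and these Delaunay faces are distinct. Scale the points by a constant and take $\varepsilon$ proportional to $\Delta^{-2}$. □

## 7. COMPARISON OF THE BOUNDS

The table lists exponents of $1/\varepsilon$. The last column applies the Upper Bound Theorem to $\varepsilon^{-(n-1)/2}$ cuts.

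| $n$ | Best approximation [3] | Procedure $\varphi$, lower bound | Deep cuts of polynomial height, upper bound | Upper Bound Theorem |
|---|---|---|---|---|
| 12 | 5.5 | 6 | 32.5 | 33 |
| 16 | 7.5 | 15 | 51 | 60 |
| 20 | 9.5 | 28 | 73.5 | 95 |
| 40 | 19.5 | 153 | 246 | 390 |

*Remark 1.* By Lemma 1, counting all vertices generated by a deep sequence adds at most $(n+1)/2$ to the upper exponent. The leading term is unchanged.

*Remark 2.* For arbitrary real cuts, Lemma 1, the Upper Bound Theorem and Theorem 2 place the exponent between $n^2/8-O(n)$ and $n^2/4+O(n)$. Theorem 3 needs no assumption on height. Height enters only in limiting how often case (ii) can recur.

*Remark 3.* The growth in Theorem 2 requires cuts kept to much greater accuracy than $\varepsilon$. A classical lattice argument bounds the number of vertices by $n!(2H)^n$: the normal cone of each vertex contains a lattice simplex in $[-H,H]^n$ of volume at least $1/n!$. A method that rounds its cuts to height $O(1/\varepsilon)$ therefore avoids this growth.
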